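\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}

\title{The Price of Hidden Actions for\\
Last-Iterate Convergence in Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax rate of anytime
last-iterate convergence in zero-sum matrix games when each player sees only
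its own action and a noisy payoff. With $d$ actions per player, the rate is
$d/\sqrt t$. We give an algorithm whose duality gap is $\tO(d/\sqrt t)$ at
all rounds with high probability, and we prove that no algorithm can keep the
gap below $cd/\sqrt{t\log d}$. The best published exponent of $t$ in this
model was $1/4$, and it was regarded as optimal. When opponent actions are
observed, the minimax rate is known to be $\sqrt{d/t}$. Hiding the actions
therefore costs a factor $\sqrt d$ and leaves the exponent of $t$ unchanged.
In our algorithm, the players signal through payoffs while staying near
equilibrium, and they reuse data through a hierarchy of holdout samples. The
lower bound allows every form of signalling.
\end{abstract}

\section{Introduction}

Two players repeatedly play an unknown zero-sum game with $d$ actions each.
In the standard bandit model, a player sees its own action and the resulting
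payoff, but not the action of its opponent. No-regret learning drives the
duality gap of the \emph{average} strategies to zero at rate
$\tO(\sqrt{d/t})$ \citep{freund,neu}. A last-iterate guarantee asks for more:
the strategies in use must be close to equilibrium at every round, including
the rounds spent exploring.

With hidden actions, successive high-probability guarantees have decayed as
$t^{-1/8}$ \citep{cai23}, $t^{-1/5}$ \citep{cai25}, and $t^{-1/4}$
\citep{fiegel26}. The last exponent has been considered optimal because of a
lower bound of \citet{fiegel25}. This led \citet{hait} to ask whether seeing
the opponent's action speeds up convergence. They obtained
$\tO(d^2/\sqrt t)$ with observed actions. \citet{zhang}, whose paper is our
starting point, sharpened this to the minimax rate $\tO(\sqrt{d/t})$.

The argument for the $t^{-1/4}$ barrier, however, does not count the
information that one player's strategy carries to the other
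(Appendix~\ref{app:barrier}). So the comparison that motivated these works
has yet to be made:
\begin{quote}
\emph{What is the minimax last-iterate rate with hidden actions, and how much
is it worth to observe the opponent?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{Guarantees that hold at all rounds with high probability. The
dimension factors of earlier work are those reported by \citet{zhang}.
Theorem~\ref{thm:lower} gives the precise form of our lower bound.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcc@{}}
\toprule
Work & Opponent actions & Duality gap at round $t$\\
\midrule
\citet{hait} & Observed & $\tO(d^2/\sqrt t)$\\
\citet{zhang} & Observed & $\widetilde\Theta(\sqrt{d/t})$\\
\midrule
\citet{cai23} & Hidden & $\tO(\sqrt d\,t^{-1/8})$\\
\citet{cai25} & Hidden & $\tO(d^{1/5}t^{-1/5})$\\
\citet{fiegel26} & Hidden & $\tO(d^2t^{-1/4})$\\
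\textbf{Theorem~\ref{thm:upper}} & \textbf{Hidden} & $\tO(d/\sqrt t)$\\
\textbf{Theorem~\ref{thm:lower}} & \textbf{Hidden}
  & $\Omega(d/\sqrt{t\log d})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our results.}
We answer both parts of the question. Theorem~\ref{thm:upper} gives an
algorithm that, with probability at least $1-\delta$, satisfies
\[
 \Gap(x_t,y_t)\le C\,\frac{d}{\sqrt t}\,\log^3\frac{dt}{\delta}
 \qquad\text{for all }t\ge1 .
\]
It uses no observed actions, shared randomness, external communication, or
knowledge of the horizon. Theorem~\ref{thm:lower} shows that no algorithm can
guarantee $cd/\sqrt{t\log d}$, even with shared randomness and unlimited
computation, and even if it is judged only after an arbitrary burn-in period.
The minimax anytime rate is thus $\widetilde\Theta(d/\sqrt t)$. By the result
of \citet{zhang}, observing the opponent is worth a factor
$\widetilde\Theta(\sqrt d)$ in the gap, or $\widetilde\Theta(d)$ in the
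number of rounds. Table~\ref{tab} collects the rates.

These results describe the limits of the feedback model. Our two players
follow a common protocol and deliberately signal through their play, so the
upper bound is a guarantee for self-play. The lower bound applies to all
learning rules, whether or not they signal.

\paragraph{Technical ideas.}
Near an equilibrium, a player learns little about any opposing strategy other
than the one in use. Our algorithm therefore builds a list of $\tO(d)$ nearly
optimal strategies, measures payoffs against them, and fits a model of the
game. There are two obstacles. First, the players must pool their data
without leaving the neighborhood of equilibrium. Linear programming duality
shows that this neighborhood always contains a channel of the required
capacity, unless the sender can afford to make its actions predictable.
Second, the equilibrium of the fitted model depends on the noise, and a
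uniform confidence bound would lose another factor $\sqrt d$. We check the
model against a holdout sample, check that holdout against a second one, and
so on. The number of corrections falls geometrically along this hierarchy, so
logarithmically many samples suffice.

For the lower bound, we embed a Gaussian linear system in a game with small
payoffs. The two private histories together determine the matrix accurately.
An inequality of \citet{hadar} shows that the players cannot exploit the
correlation between these histories. What remains is a sequence of linear
measurements, and the last-iterate requirement forces them to be weak. A
random matrix argument then shows that they cannot solve the system.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\Delta_d$ for the probability simplex, $e_i$ for the standard basis
vectors, $\|\cdot\|$ for the Euclidean norm, and
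$\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Square roots, quotients and
inequalities of vectors are coordinatewise. Logarithms are natural, and a
tilde hides factors polylogarithmic in $d$, $t$ and $1/\delta$.

\paragraph{Problem formulation.}
A game with $d\ge2$ actions per player consists of unknown distributions
$\nu_{ij}$ on $[-1,1]$ with means $A_{ij}$. In round $t$, the players choose
$x_t,y_t\in\Delta_d$. Given the entire past, actions $I_t\sim x_t$ and
$J_t\sim y_t$ are drawn independently, followed by $R_t\sim\nu_{I_tJ_t}$. The
row player pays $R_t$ to the column player. An \emph{algorithm with hidden
actions} is a sequence of measurable rules
\[
 x_t=x_t\bigl(\omega,(I_s,R_s)_{s<t}\bigr),\qquad
 y_t=y_t\bigl(\omega,(J_s,R_s)_{s<t}\bigr),
\]
where $\omega$ is a random seed drawn before play, independently of the game.
This is the feedback of \citet{fiegel25}. Our upper bound does not use
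$\omega$.

The duality gap of a pair $z=(x,y)$ is
$\Gap_A(z)=\max_j(A^\top x)_j-\min_i(Ay)_i$, and we omit the subscript for
the true game. Let $\operatorname{val}(A)$ be the value of the game. Call $x$
\emph{$\varepsilon$-safe} if
$\max_j(A^\top x)_j\le\operatorname{val}(A)+\varepsilon$, and call $y$
$\varepsilon$-safe if $\min_i(Ay)_i\ge\operatorname{val}(A)-\varepsilon$.
Both members of a pair with gap at most $\varepsilon$ are $\varepsilon$-safe.
Any pair of $\varepsilon$-safe strategies has gap at most $2\varepsilon$.

We view pairs as vectors in $\R^{2d}$. The gap with \emph{margin}
$b=(b^x,b^y)\in\R^{2d}$ is
\[
 G_A(z;b)=\max_j\{(A^\top x)_j+b^y_j\}+\max_i\{-(Ay)_i+b^x_i\}.
\]
It is jointly convex in $(z,b)$, nondecreasing in $b$, and equal to
$\Gap_A(z)$ at $b=0$.

\section{Algorithm}\label{sec:alg}

Each player runs its own copy of one deterministic computation on pooled
data. Ties are broken lexicographically. The computation determines the
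schedule of play, so the players stay synchronized as long as their data
agree.

\paragraph{Phase structure.}
Phase $h=0,1,\ldots$ has accuracy $\varepsilon=2^{2-h}$ and failure allowance
$\rho=\delta2^{-h-1}$. Put $\kappa=1/100$,
$W=\lceil C_0d/(\varepsilon\rho)\rceil$, $H=\log W$, and
\begin{equation}\label{eq:par}
 K=\lceil60dH\rceil,\qquad L=\lceil5H\rceil,\qquad \lambda=12\sqrt H,\qquad
 n=\left\lceil\left(\frac{4(L+1)\lambda}{\kappa\varepsilon}\right)^2\right\rceil .
\end{equation}
The universal constant $C_0$ is chosen last. It makes $H$ large and makes
each of the finitely many polynomials in $H$ that occur below at most $W$.

A phase receives a positive \emph{baseline} pair $z_0$ and a \emph{link} for
each player. The baseline is \emph{valid} if
\begin{equation}\label{eq:valid}
 G_A\bigl(z_0;\kappa\varepsilon/\sqrt{Kz_0}\bigr)\le\varepsilon .
\end{equation}
The margin ensures that rarely played actions, whose payoffs will be
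estimated poorly, are far from being profitable deviations.

\paragraph{Signalling with safe strategies.}
A row link is either the label \emph{open} or a tuple $(x^0,x^1,y,j)$. An
open link is valid if every row strategy is $\varepsilon$-safe. A tuple is
valid if $x^0,x^1,y$ are $\varepsilon$-safe and
\begin{equation}\label{eq:link}
 y_j\bigl(A^\top(x^1-x^0)\bigr)_j\ge\varepsilon/4 .
\end{equation}
To send a bit $b$ over a tuple, the row player uses $x^b$ for
$\lceil256H/\varepsilon^2\rceil$ rounds and then $x^{1-b}$ for as many. The
column player uses $y$ and decodes $1$ if the sum of $R_t\mathbf1\{J_t=j\}$
is larger in the first half. Column links are row links of the game
$-A^\top$. The next lemma, applied to a model of the game, supplies the links
for the following phase.

\begin{lemma}[Existence of links]\label{lem:link}
Let $B\in\R^{d\times d}$ and $\alpha>0$. Either every row strategy is
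$\alpha$-safe in $B$, or there are $j$ and strategies $x^0,x^1,y$ that are
$\alpha$-safe in $B$ and satisfy $y_j(B^\top(x^1-x^0))_j\ge\alpha$. They can
be found by linear programming.
\end{lemma}

\paragraph{Collecting and pooling data.}
The \emph{design} $\cD$ is a list of strategy pairs, counted with
multiplicity. It starts with $K$ copies of $z_0$ and the $d$ pairs
$(1-\varepsilon/4)z_0+(\varepsilon/4)(e_i,e_i)$. Define
\[
 w=(w^x,w^y)=\sum_{z\in\cD}z,\qquad
 \Sigma_x=\sum_{(x,y)\in\cD}xx^\top,\qquad
 \Sigma_y=\sum_{(x,y)\in\cD}yy^\top,\qquad
 a=\frac{\varepsilon}{\sqrt w}.
\]
The design covers a pair $z=(x,y)$ well when the following quantity is small:
\[
 N(z)=\max\Bigl\{\|x\|_{\Sigma_x^{-1}},\ \|y\|_{\Sigma_y^{-1}},\
       \sum_{i=1}^{2d}z_i/w_i\Bigr\}.
\]

The players collect $L+1$ samples, indexed by $\ell=0,\ldots,L$. For each
sample, each design entry $(x,y)$ and each action $i$, the row player keeps a
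\emph{queue} of payoffs of $i$ against $y$. These queues are filled in one of
two ways.
\begin{itemize}
\item If the row link is a tuple, then for every design entry $(x',y')$ the
players use $(x',y)$ for $2n$ rounds. The row player appends each payoff to
the queue of the action it drew.
\item If the row link is open, the players use $(e_i,y)$ until the queue of
$i$ holds $\lfloor nw^x_i\rfloor$ payoffs.
\end{itemize}
Column queues are filled symmetrically. Different players, samples and
entries use separate rounds. When the design grows, only the missing rounds
are played.

Block $b\ge0$ of a queue consists of positions $2^b,\ldots,2^{b+1}-1$. In a
queue of row action $i$, it is \emph{released} once $2^{b+1}-1\le nw^x_i$,
and likewise for columns. Its \emph{statistic} is $2^{-b/2}$ times the sum of
its payoffs, rounded toward zero to a multiple of $W^{-2}$. If a queue is too
short, the missing payoffs count as zero. The owner sends each new statistic
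over its link, using a fixed length of $\cO(H)$ bits. With an open link
nothing is sent, because the other player knows the schedule and sees the
payoffs.

Let $Y^\ell$ be the vector of released statistics in sample $\ell$. Let
$\Phi$ be the linear map that sends a matrix $E$ to the corresponding
noiseless vector, whose coordinates are $2^{b/2}(Ey)_i$ and
$2^{b/2}(E^\top x)_j$. This map is injective, as \eqref{eq:design} below
shows, and $\Phi^\dagger$ denotes its least squares inverse.

\paragraph{Model and targets.}
The players keep correction vectors $s^1,\ldots,s^L$. These start at zero and
are padded with zeros when new statistics arrive. Each iteration computes
\begin{equation}\label{eq:model}
 \widehat Y=Y^0+\sum_{\ell=1}^Ls^\ell,\qquad
 \widehat A=\Phi^\dagger\widehat Y,\qquad
 B_{ij}=\widehat A_{ij}-4\kappa a^x_i+4\kappa a^y_j .
\end{equation}
It finds an equilibrium $z^*=(x^*,y^*)$ of $B$. It also finds two candidate
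links, by applying Lemma~\ref{lem:link} to $B$ and $-B^\top$ with
$\alpha=\varepsilon/4$; the first alternative gives an open link. The
\emph{targets} are $z^*$ and the pairs $(x,y^*)$ and $(x^*,y)$, where $x$ and
$y$ range over the strategies in the candidate links. An open link
contributes all pure strategies of its owner. There are at most $4d$ targets,
and each has $\Gap_B\le\varepsilon/4$.

\paragraph{A hierarchy of holdouts.}
For a target $(x,y)$, each of the $2d$ predictions $(\widehat Ay)_i$ and
$(\widehat A^\top x)_j$ is a nonzero linear functional of $\widehat Y$.
Normalizing these functionals gives a list of at most $8d^2$ unit \emph{test
vectors}. For each \emph{level} $\ell=1,\ldots,L$, put
\[
 D^\ell=Y^{\ell-1}-Y^\ell+s^\ell .
\]
If $|\langle D^\ell,v\rangle|>\lambda$ for some level $\ell$ and test vector
$v$, the players take the first such pair, make the \emph{correction}
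\begin{equation}\label{eq:correct}
 s^\ell\leftarrow s^\ell-\lambda\operatorname{sign}(\langle D^\ell,v\rangle)\,v,
\end{equation}
and start a new iteration. Corrections use no rounds of play. An iteration
with no correction is called \emph{quiet}. It either extends the design or
ends the phase, as Algorithm~1 specifies.

\begin{figure}[ht]
\hrule\smallskip
\noindent\textbf{Algorithm 1. Safe designs with a hierarchy of holdouts}
\smallskip\hrule\small
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{Input:} $d\ge2$ and $\delta\in(0,1)$. Let $z_0$ be uniform and let
both links be open.\\
\textbf{for} $h=0,1,2,\ldots$ \textbf{do}\\
\>Set the parameters \eqref{eq:par}, initialize $\cD$, and set
$s^1=\cdots=s^L=0$.\\
\>\textbf{repeat}\\
\>\>Play the missing sampling rounds and pool the newly released statistics.\\
\>\>Compute the model \eqref{eq:model}, the candidate links, the targets and
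the test vectors.\\
\>\>\textbf{if} some $|\langle D^\ell,v\rangle|>\lambda$ \textbf{then} make
the correction \eqref{eq:correct};\\
\>\>\textbf{else if} some target $z$ has $N=N(z)>2$ \textbf{then} append
$z^+=(1-1/N)z_0+z/N$ to $\cD$;\\
\>\>\textbf{else} set $z_0\leftarrow\frac56z^*+\frac16w/|\cD|$, adopt the
candidate links, and end the phase.
\end{tabbing}
\hrule
\end{figure}

\paragraph{Comparison with prior algorithms.}
Halving the accuracy in phases and mixing with a retained baseline follow
\citet{zhang}. \citet{hait} solve a regularized estimate of the game and
obtain margins for rarely played actions. Both methods need the pair
$(I_t,J_t)$ to form their estimates, whereas each of our statistics involves
the actions of one player only. A phase of our algorithm solves polynomially
many least squares problems and linear programs. This is much more
computation than the linear-time updates of \citet{zhang}.

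\section{Theoretical Guarantees and Analysis}

\subsection{Last-iterate Guarantees}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that, for every $d\ge2$, every game
and every $\delta\in(0,1)$, Algorithm~1 satisfies
\[
 \PP\left(\forall t\ge1:\ \Gap(x_t,y_t)\le
   C\,\frac d{\sqrt t}\,\log^3\frac{dt}\delta\right)\ge1-\delta .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c>0$ and $d_0$ with the following property.
For all integers $d\ge d_0$ and $T\ge d^{100}$, and every algorithm with
hidden actions, some game with $d$ actions per player and payoffs in
$\{-1,1\}$ satisfies
\[
 \PP\left(\exists t\in[T/d^{17},T]:\ \Gap(x_t,y_t)>
   \frac{cd}{\sqrt{t\log d}}\right)>\frac13 .
\]
\end{theorem}

Taking $T$ to be a power of $d$ rules out every anytime guarantee of the form
$\tO(d^{1-\zeta}/\sqrt t)$ with $\zeta>0$, even after a polynomial burn-in.
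In particular, the guarantee of \citet{zhang} is unattainable with hidden
actions. We have not optimized the exponent $100$. Some restriction on $T$ is
necessary, since the bound of \citet{cai25} is smaller than $d/\sqrt t$ when
$t$ is well below $d^{8/3}$.

\subsection{Theoretical Analysis}

\paragraph{The upper bound.}
We analyze one phase, conditionally on the history at its start. Call it
\emph{clean} if no queue is too short and every bit is decoded correctly. The
three lemmas below control its length, the accuracy of its models, and the
strategies it plays. They are proved in Appendix~\ref{app:upper}.

\begin{lemma}[Phase length]\label{lem:length}
A clean phase makes fewer than $K$ extensions, so $|\cD|\le3K$. It has at
most $W^3$ iterations and sends $\cO(d^2H^4)$ bits. It lasts at least
$\varepsilon^{-2}$ and at most $\cO(d^2H^6/\varepsilon^2)$ rounds.
\end{lemma}

\begin{lemma}[Accuracy at the targets]\label{lem:accuracy}
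Suppose the links are valid. With probability at least $1-\rho$, the phase is
clean and, in every quiet iteration, every target $z=(x,y)$ satisfies
\begin{equation}\label{eq:accuracy}
 |((\widehat A-A)y)_i|\le\frac\kappa2N(z)\,a^x_i,\qquad
 |((\widehat A-A)^\top x)_j|\le\frac\kappa2N(z)\,a^y_j
 \qquad\text{for all }i,j .
\end{equation}
\end{lemma}

Up to logarithms, this is the accuracy one would have at targets fixed in
advance. To see why it is possible, suppose that levels $\ell$ and above make
$S$ corrections in total. Then samples $\ell$ and $\ell+1$ influence the run
through only $\cO(SH)$ bits. On the other hand, each correction at level
$\ell+1$ removes $\lambda^2$ from the squared norm of the difference of these
two samples, which is pure noise. So few bits can account for at most $S/4$
such corrections. Hence the top level makes none, and the last sample is
never overfitted.

\begin{lemma}[Safety and progress]\label{lem:progress}
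Suppose the baseline and the links are valid. On the event of
Lemma~\ref{lem:accuracy}, every pair played in the phase has gap at most
$4\varepsilon$, and the returned baseline and links are valid for the next
phase.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In phase $0$ we have $\varepsilon=4$, so open links are valid. The left side
of \eqref{eq:valid} is at most $2+8\kappa\sqrt{d/K}\le4$, so the baseline is
valid too. The failure allowances sum to $\delta$. By induction, with
probability at least $1-\delta$, all three lemmas apply to all phases.

On this event, let round $t$ lie in phase $h$. The lower bound on phase
lengths gives $h\le3+\log_4t$, and so $H_h=\cO(\log(dt/\delta))$. Summing the
upper bounds gives $t=\cO(d^2H_h^6/\varepsilon_h^2)$. Therefore
$\Gap(x_t,y_t)\le4\varepsilon_h=\cO(dH_h^3/\sqrt t)$.
\end{proof}

\paragraph{The lower bound.}
The first step is the only one that uses hidden actions. Under
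\emph{separable feedback}, actions are drawn as before, but
$R_t\in\{-1,1\}$ has conditional mean
\begin{equation}\label{eq:sep}
 \widetilde A_t=(Ay_t)_{I_t}+(A^\top x_t)_{J_t}-x_t^\top Ay_t
\end{equation}
instead of $A_{I_tJ_t}$.

\begin{lemma}[Decoupling]\label{lem:decouple}
Consider a game with payoffs in $\{-1,1\}$ and
$\max_{i,j}|A_{ij}|\le\bar a$, where $0<\bar a\le1/(6d^2)$. For every
algorithm with hidden actions, the laws of $(x_t)_{t\le T}$ under true and
separable feedback are within total variation distance
$\cO(\sqrt{T\bar a^3d^4\log d})$. The same holds for $(y_t)_{t\le T}$.
\end{lemma}

The players must reach a gap far below $\bar a$ after
$T=\operatorname{poly}(d)/\bar a^2$ rounds. For small $\bar a$, the error in
the lemma is negligible on this time scale. Under separable feedback, even an
observer of both actions learns only about $Ay_t$ and $A^\top x_t$. In our
hard games these vectors are nearly constant whenever the gap is small. We
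deduce that an algorithm faster than $cd/\sqrt{t\log d}$ leaves a large block
of a Gaussian matrix almost unobserved. The next lemma applies to that block.

\begin{lemma}[Small singular values]\label{lem:small}
Let $r\ge2$ be even, and let $Q$ be a fixed square matrix with at least $r$
singular values at most $\sqrt{r/512}$. Let $\Xi$ have the same size as $Q$
and independent standard Gaussian entries. For a universal $c_1>0$ and all
$\eta\in(0,1]$,
\[
 \PP\bigl(\sigma_{\min}(Q+\Xi)\le\eta\bigr)\ge c_1\eta .
\]
\end{lemma}

A successful algorithm finds an $\eta$-approximate null vector of an
$m\times(m+1)$ Gaussian matrix. Lemma~\ref{lem:small} then produces a second,
orthogonal one with probability $\Omega(\eta)$. But two such vectors exist
with probability at most $m^2\eta^2$, which is a contradiction at
$\eta=m^{-3}$. Appendix~\ref{app:lower} gives the proofs.

\section{Related Work}

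\paragraph{Last-iterate convergence.}
Table~\ref{tab} lists the closest guarantees under bandit feedback.
\citet{fiegel25} also give rates for moments of the gap, and
Appendix~\ref{app:barrier} discusses their lower bound. With exact gradients,
optimistic methods converge at a linear rate that depends on the game
\citep{wei}. Signalling through play is established in multiplayer bandits
\citep{boursier}. \citet{cheng} use it to obtain last-iterate convergence in
known two-action games with observed action counts. Our players must instead
find a channel in an unknown game and renew it at every accuracy.

\paragraph{Adaptive data analysis.}
Reusing a holdout, and bounding overfitting by the description length of a
transcript, are ideas of \citet{dwork}. Correcting a hypothesis only on the
queries it answers badly, and counting these corrections with a potential,
follows \citet{hardt}. Lemma~\ref{lem:accuracy} applies these ideas
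recursively to differences of independent samples. Our bound on the number of
extensions uses the determinant potential of linear bandits \citep{abbasi}.

\paragraph{Communication and query lower bounds.}
Lemma~\ref{lem:decouple} is a reduction to the distributed correlation
problem of \citet{hadar}. \citet{braverman} prove lower bounds for linear
regression by showing that exact matrix-vector queries leave an unobserved
Wishart block with a small eigenvalue. \citet{chewi} exploit the lower tail
of that eigenvalue. The last step of our proof follows this approach. Our
measurements are numerous and noisy, so no block stays exactly unobserved,
which is why Lemma~\ref{lem:small} allows a shift $Q$.

\section{Conclusion}

With hidden actions, the minimax anytime last-iterate rate in zero-sum matrix
games is $\widetilde\Theta(d/\sqrt t)$, a factor $\sqrt d$ slower than with
observed actions. We leave open the exact logarithmic factors and the best
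guarantee when $t$ is a small power of $d$. It also remains to be seen
whether simple dynamics without an explicit signalling protocol can attain
the optimal dependence on $d$.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. It has not
been refereed or formally verified.

\appendix

\section{Proofs for the upper bound}\label{app:upper}

\subsection{Existence of links}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Subtract a constant so that $B$ has value zero. Let $(x^*,y^*)$ be an
equilibrium and put $f(x)=\max_j(B^\top x)_j\ge0$. If some row strategy is
not $\alpha$-safe, then some pure one is not. The segment from $x^*$ to it
contains a point $x^1$ with $f(x^1)=\alpha$. Choose $j$ with
$(B^\top x^1)_j=\alpha$, and let $y$ attain
\[
 \theta=\max\{y_j:\ y\in\Delta_d,\ By+\alpha\mathbf1\ge0\}.
\]
Small perturbations of $y^*$ are feasible, so $\theta>0$. By linear
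programming duality, there are $\mu\ge0$ and $x\in\Delta_d$ with
\[
 y'_j+\mu(x^\top By'+\alpha)\le\theta\qquad\text{for all }y'\in\Delta_d .
\]
Taking $y'$ to be a best response to $x$ gives $\mu(f(x)+\alpha)\le\theta$.
Taking $y'=e_j$ gives $\mu(B^\top x)_j\le\theta-1$. Put
$s=\mu\alpha/\theta\in[0,1]$ and $x^0=sx+(1-s)x^*$. Then
$f(x^0)\le sf(x)\le\alpha$ and
$(B^\top x^0)_j\le s(B^\top x)_j\le\alpha(\theta-1)/\theta$. Hence
\[
 y_j\bigl(B^\top(x^1-x^0)\bigr)_j\ge\theta\alpha+\alpha(1-\theta)=\alpha .
 \qedhere
\]
\end{proof}

\subsection{Phase length}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
\emph{Extensions.} Write $z_0=(p,q)$ and
$p^{(i)}=(1-\varepsilon/4)p+(\varepsilon/4)e_i$. Since $K\ge d$, every
$u\in\R^d$ satisfies
\[
 (\varepsilon/4)^2\|u\|^2
 \le2\sum_i\langle p^{(i)},u\rangle^2+2d\langle p,u\rangle^2
 \le2u^\top\Sigma_xu .
\]
Thus $\Sigma_x\succeq(\varepsilon^2/32)I$, and the same holds for $\Sigma_y$.
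Also $w_i\ge\varepsilon/4\ge\varepsilon^2/32$. Consider the potential
\[
 \Psi=\log\det\Sigma_x+\log\det\Sigma_y+\sum_{i=1}^{2d}\log w_i ,
\]
none of whose terms ever decreases. Suppose the design is extended by
$z^+=(x^+,y^+)$, built from a target $z=(x,y)$ with $N=N(z)$.

If $N=\|x\|_{\Sigma_x^{-1}}$, then
$\|x^+\|_{\Sigma_x^{-1}}\ge1-\|p\|_{\Sigma_x^{-1}}\ge1-K^{-1/2}\ge1/2$, so
$\det\Sigma_x$ grows by a factor at least $5/4$. The case
$N=\|y\|_{\Sigma_y^{-1}}$ is the same. If $N=\sum_iz_i/w_i$, then
$\prod_iw_i$ grows by a factor at least $1+\sum_iz^+_i/w_i\ge2$.

After $K$ extensions, all eigenvalues and weights would be at most $3K$. This
would give $K\log(5/4)\le4d\log(96K/\varepsilon^2)\le12dH$, contradicting
$K\ge60dH$. This part of the proof uses no property of the data.

\emph{Corrections.} Let $k_\ell$ count the corrections at level $\ell$. Pad
all test vectors with zeros to the final length of the data vectors. Each
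correction \eqref{eq:correct} lowers $\|D^\ell\|^2$ by at least $\lambda^2$,
so
\begin{equation}\label{eq:energy}
 k_\ell\lambda^2\le
 \|Y^{\ell-1}-Y^\ell\|^2-\|Y^{\ell-1}-Y^\ell+s^\ell\|^2 .
\end{equation}
The square of a statistic is at most the length of its block. Hence
$\|Y^\ell\|^2\le|\cD|\,n\|w\|_1\le18nK^2$ and $k_\ell\le72nK^2$. The number
of iterations is at most $72LnK^2+K=\cO(d^2H^6/\varepsilon^2)$, which is at
most $W^3$.

\emph{Rounds.} Sampling takes at least $n\ge\varepsilon^{-2}$ rounds and at
most $\cO(LK^2n)=\cO(d^2H^6/\varepsilon^2)$ rounds. Each sample has at most
$6dK$ queues, each with $\cO(H)$ released blocks. The players therefore send
$\cO(LdKH^2)=\cO(d^2H^4)$ bits, at a cost of $\cO(H/\varepsilon^2)$ rounds
per bit.
\end{proof}

\subsection{Accuracy at the targets}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
\emph{Step 1: the phase is clean.} We bound the probability of a first
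failure. By \eqref{eq:link} and Hoeffding's inequality, each bit is decoded
wrongly with conditional probability at most $W^{-4}$.

Fix a queue of row action $i$ when the row link is a tuple. Let $X$ be its
current length, and let $P$ be the sum of the conditional probabilities of
appending to it so far. Then $\exp(-X+(1-e^{-1})P)$ is a supermartingale. By
Ville's inequality, $X\ge(1-e^{-1})P-4H$ at all times, except with
probability $W^{-4}$. When blocks are released, $P=2nw^x_i$ and
$nw^x_i\ge n\varepsilon/4\ge16H$, so $X\ge nw^x_i$. Column queues are the
same, and queues under an open link are never short.

There are at most $W^3$ bits and at most $W^3$ queues. So the phase is clean
with probability at least $1-2/W$.

\emph{Step 2: an ideal run.} Attach an independent infinite tape of uniform
variables to each combination of sample, position in the design, player and
action. Generate the successive payoffs of a queue of row action $i$ against
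$y$ by applying the quantile function of $\sum_jy_j\nu_{ij}$ to its tape. Do
the same for columns. This reproduces the law of the queues. The opposing
actions in these rounds are never used by the algorithm.

The \emph{ideal run} reads all released blocks directly from the tapes. It
agrees with the actual run when the phase is clean, and the bounds of
Lemma~\ref{lem:length} on extensions and iterations apply to it. It suffices
to prove \eqref{eq:accuracy} for the ideal run.

For a fixed design, the unrounded statistics are independent. Those of each
sample have mean $\Phi A$, and each is sub-Gaussian with variance proxy $1$.
A sample has at most $W^3$ statistics, so rounding moves it by at most $1$ in
Euclidean norm.

\emph{Step 3: the top level makes no correction.} Put
$S_\ell=\sum_{j\ge\ell}k_j$. The \emph{$\ell$-record} of the run lists, for
every correction at a level $\ell$ or higher, its iteration, its level, the
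index of its test vector, and its sign. There are at most
$(W^3\cdot L\cdot8d^2\cdot2)^S\le W^{6S}$ possible records of length $S$.

Fix $\ell\in\{1,\ldots,L\}$ and any possible record. Define a
\emph{simulated run}, of at most $W^3$ iterations, as follows. At an
iteration listed in the record, make the listed correction, ignoring entries
that are not well formed. At any other iteration, follow the algorithm but
test only the levels below $\ell$. The designs, models, test vectors and
corrections of this run depend only on the tapes of samples
$0,\ldots,\ell-1$. If the record is the true $\ell$-record, then the
simulated run equals the ideal run, by induction on the iterations.

Now let $\ell\le L-1$ and fix a record of length $S\ge1$. Condition on the
tapes of samples $0,\ldots,\ell-1$. This fixes the final simulated design and
the final vector $s=s^{\ell+1}$. Generate $Y^\ell$ and $Y^{\ell+1}$ on that
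design from their own tapes. By Step~2, except with probability $W^{-8S}$,
\begin{equation}\label{eq:compress}
 -\langle Y^\ell-Y^{\ell+1},s\rangle
 \le(\sqrt{32SH}+2)\|s\|\le6\sqrt{SH}\,\|s\| .
\end{equation}
A union bound over $\ell$, $S$ and records costs
$L\sum_{S\ge1}W^{-2S}\le1/W$. Outside this event, apply \eqref{eq:compress}
to the true records. By \eqref{eq:energy},
\[
 k_{\ell+1}\lambda^2
 \le12\sqrt{S_\ell H}\,\|s^{\ell+1}\|-\|s^{\ell+1}\|^2\le36S_\ell H .
\]
Thus $k_{\ell+1}\le S_\ell/4$, which also holds trivially when $S_\ell=0$.

Downward induction now gives $S_{\ell+1}\le S_\ell/2$. Indeed, $S_{L+1}=0$,
and if $S_{\ell+2}\le S_{\ell+1}/2$, then
$S_{\ell+1}=k_{\ell+1}+S_{\ell+2}\le S_\ell/4+S_{\ell+1}/2$. Consequently
$S_L\le2^{1-L}W^3<1$, that is, $S_L=0$.

\emph{Step 4: accuracy on test vectors.} Consider the simulated run with
$\ell=L$ and the empty record. It has at most $W^6$ test vectors in total,
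and they are independent of the tapes of sample $L$. Except with probability
$1/W$, all of them satisfy
$|\langle Y^L-\Phi A,v\rangle|\le4\sqrt H+1\le\lambda$. On the event of
Step~3, this run is the ideal run. Since $\widehat Y=Y^L+\sum_\ell D^\ell$,
every test vector of a quiet iteration satisfies
\begin{equation}\label{eq:test}
 |\langle\widehat Y-\Phi A,v\rangle|\le(L+1)\lambda .
\end{equation}

\emph{Step 5: accuracy on targets.} The released blocks of a queue of row
action $i$ have total length at least $(nw^x_i-1)/2\ge nw^x_i/4$. So every
matrix $E$ satisfies
\begin{equation}\label{eq:design}
 \|\Phi E\|^2\ge\frac n4\sum_iw^x_i\|E^\top e_i\|_{\Sigma_y}^2,
 \qquad\text{and hence}\qquad
 |(Ey)_i|\le\frac{2\|y\|_{\Sigma_y^{-1}}}{\sqrt{nw^x_i}}\,\|\Phi E\| .
\end{equation}
Because $\Phi\Phi^\dagger$ is an orthogonal projection, the functional
$Y\mapsto((\Phi^\dagger Y)y)_i$ has norm at most $2N(z)/\sqrt{nw^x_i}$. Also
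$\widehat A-A=\Phi^\dagger(\widehat Y-\Phi A)$. Now \eqref{eq:test} and the
choice of $n$ give the first bound in \eqref{eq:accuracy}, and the second is
symmetric. The total failure probability is at most $4/W\le\rho$.
\end{proof}

\subsection{Safety and progress}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Since $w\ge Kz_0$, validity of the baseline gives
$G_A(z_0;\kappa a)\le\varepsilon$ throughout the phase. Let $z$ be a target
in a quiet iteration and put $N=N(z)$. The definition of $B$ and the
Cauchy--Schwarz inequality give
\[
 G_{\widehat A}(z;4\kappa a)=\Gap_B(z)+4\kappa\langle a,z\rangle,
 \qquad \langle a,z\rangle\le\varepsilon\sqrt{2N}.
\]
Combining these with \eqref{eq:accuracy} yields
\begin{equation}\label{eq:key}
 G_A\bigl(z;(4-N/2)\kappa a\bigr)\le\Gap_B(z)+4\kappa\varepsilon\sqrt{2N}.
\end{equation}

\emph{Safety.} The initial design entries have gap at most $3\varepsilon/2$
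by convexity. For an extension, we have $N>2$. Average the baseline
inequality and \eqref{eq:key} with weights $1-1/N$ and $1/N$. The resulting
margin is $(1/2+3/N)\kappa a\ge0$, so
\[
 \Gap(z^+)\le\varepsilon+\varepsilon/8+4\kappa\varepsilon\le2\varepsilon .
\]
Every strategy played comes from a design entry, comes from a valid link, or
belongs to a player whose link is open. Each is therefore
$2\varepsilon$-safe, and every played pair has gap at most $4\varepsilon$.

\emph{The new baseline.} In the last iteration, every target has $N(z)\le2$.
Thus
\begin{equation}\label{eq:final}
 G_A(z;3\kappa a)\le\Gap_B(z)+8\kappa\varepsilon,
 \qquad\langle a,z\rangle\le2\varepsilon .
\end{equation}
The pair $w/|\cD|$ is an average of design entries and has gap at most
$2\varepsilon$. So the new baseline $z_0'$ satisfies
\[
 G_A\bigl(z_0';\tfrac52\kappa a\bigr)
 \le8\kappa\varepsilon+\varepsilon/3\le\varepsilon/2 .
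\]
The next phase has $K'\ge K$, and $|\cD|\le3K$ gives $K'z_0'\ge w/18$. Hence
$z_0'$ is positive and
$\kappa(\varepsilon/2)/\sqrt{K'z_0'}\le\frac{\sqrt{18}}2\kappa a
\le\frac52\kappa a$. This proves \eqref{eq:valid} for the next phase.

\emph{The new links.} By \eqref{eq:final}, every target has true gap at most
$\varepsilon/4+8\kappa\varepsilon\le\varepsilon/2$. So all strategies in the
candidate links are $\varepsilon/2$-safe. For an open link these are all pure
strategies of its owner, and convexity makes the link valid. For a row tuple,
\eqref{eq:accuracy} and \eqref{eq:final} give
\begin{align*}
 y_j\bigl(A^\top(x^1-x^0)\bigr)_j
 &\ge y_j\bigl(B^\top(x^1-x^0)\bigr)_j
      -4\kappa\langle a^x,x^0\rangle-2\kappa y_ja^y_j\\
 &\ge\varepsilon/4-12\kappa\varepsilon\ge\varepsilon/8 .
\end{align*}
This is \eqref{eq:link} at accuracy $\varepsilon/2$. Column tuples are
symmetric.
\end{proof}

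\section{Proofs for the lower bound}\label{app:lower}

The parameters of the algorithm play no role in this appendix, and we reuse
their symbols.

\subsection{Decoupling the two histories}

We use the following result of \citet[inequality (10) in the arXiv
version]{hadar}. Let $(X_t,Y_t)_{t\le T}$ be independent pairs of uniform
signs with $\E X_tY_t=\varrho$. One party holds $X=(X_t)$ and the other holds
$Y=(Y_t)$. They run a fixed interactive protocol whose transcript $\Pi$ has
at most $k$ bits. Writing $P^\varrho$ for the law under correlation
$\varrho$,
\begin{equation}\label{eq:hlps}
 \operatorname{KL}\bigl(P^\varrho_{X,\Pi}\,\|\,P^0_{X,\Pi}\bigr)\le\varrho^2k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Fix $A$ and put $\theta=3\bar a$. We construct one protocol that simulates
separable feedback at $\varrho=0$ and true feedback at
$\varrho=\varrho_*:=\bar ad^2/(1-\theta)\le1$. The first party keeps the row
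player's history, and the second keeps the column player's history. They
share $\omega$ and further randomness independent of $(X,Y)$. Let $x$ and $y$
be their current strategies. A shared coin makes round $t$ \emph{public} with
probability $\theta$, and \emph{private} otherwise.

In a public round, the parties announce independent draws $I,I'\sim x$ and
$J,J'\sim y$. They use shared randomness to draw a sign $R$ with mean
$(A_{IJ'}+A_{I'J}-A_{I'J'})/\theta$.

In a private round, nothing is announced. The parties share a uniform sign
$R$ and independent uniform indices $i_0,j_0$. They draw $I$ and $J$
separately, with respective probabilities
\[
 x_i\bigl[1+RX_t(\mathbf1\{i=i_0\}-x_{i_0})\bigr],\qquad
 y_j\Bigl[1+Y_t\frac{A_{i_0j_0}}{\bar a}(\mathbf1\{j=j_0\}-y_{j_0})\Bigr].
\]
Both expressions are nonnegative and sum to one.

In either case the parties record $(I,R)$ and $(J,R)$, respectively. Given
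the past, the probability of $(I,J,R)=(i,j,r)$ is
\[
 \frac{x_iy_j}2\Bigl[1+r\bigl((Ay)_i+(A^\top x)_j-x^\top Ay\bigr)
 +r\frac{\varrho}{\varrho_*}(e_i-x)^\top A(e_j-y)\Bigr].
\]
This is separable feedback at $\varrho=0$, and it equals
$x_iy_j(1+rA_{ij})/2$ at $\varrho=\varrho_*$.

Condition on all randomness other than $(X,Y)$. The protocol is then
deterministic, the public rounds are fixed, and each of them uses
$4\lceil\log_2d\rceil$ bits. The sequence $(x_t)$ is a function of $(X,\Pi)$.
Apply \eqref{eq:hlps} and average over the conditioning. The divergence
between the two laws of $(x_t)$ is at most
$4\varrho_*^2\theta T\lceil\log_2d\rceil=\cO(T\bar a^3d^4\log d)$. Pinsker's
inequality finishes the proof for $(x_t)$, and the proof for $(y_t)$ is the
same.
\end{proof}

\subsection{Small singular values of a shifted Gaussian matrix}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $s=\sqrt{r/512}$. By rotational invariance, assume that $Q$ is diagonal
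with $|Q_{ii}|\le s$ for $i\le r$. For $S\subseteq\{1,\ldots,r\}$, let $B_S$
be $Q+\Xi$ with the rows and columns in $S$ deleted. All these matrices are
almost surely invertible.

Fix $i\le r$ outside $S$ and put $C=B_{S\cup\{i\}}$. Let $g$ and $g'$ be the
column and row of $B_S$ with index $i$, without the diagonal entry. The
vector $(1,-C^{-1}g)$, whose first coordinate has index $i$, has norm
$\ell_{S,i}=(1+\|C^{-1}g\|^2)^{1/2}$. Its image under $B_S$ is
$(Q_{ii}+\Xi_{ii}-\langle g',C^{-1}g\rangle)e_i$. Therefore
\begin{equation}\label{eq:column}
 \|B_S^{-1}e_i\|^{-1}=|Q_{ii}/\ell_{S,i}+Z|,
\end{equation}
where $Z$ is standard Gaussian conditionally on $(C,g)$.

Let $q_j$ be the maximum of $\E(s/\ell_{S,i})^{1/2}$ over $|S|=j$ and
$i\le r$ outside $S$. For $|S|=j\le r/2$, apply convexity of
$x\mapsto x^{-1/4}$ to the squared norms of these $r-j$ columns of
$B_S^{-1}$. With \eqref{eq:column} and $\E|Z|^{1/2}\le1$, this gives
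\[
 \E\|B_S^{-1}\|_F^{-1/2}\le(r/2)^{-1/4}(1+q_j).
\]
Given $C$, the ratio $\|C^{-1}g\|^2/\|C^{-1}\|_F^2$ is a convex combination
of squared standard Gaussians. The same convexity and $\E|Z|^{-1/2}<2$ give
$\E[\ell_{S,i}^{-1/2}\mid C]\le2\|C^{-1}\|_F^{-1/2}$. Hence, for $j<r/2$,
\[
 q_j\le2s^{1/2}(r/2)^{-1/4}(1+q_{j+1})=\tfrac12(1+q_{j+1}).
\]
Since $q_{r/2}\le s^{1/2}$, we obtain $q_0\le1+2^{-r/2}s^{1/2}\le2$. By
Markov's inequality, $s/\ell_{\emptyset,1}\le16$ with probability at least
$1/2$. On that event, the right side of \eqref{eq:column} for $S=\emptyset$
and $i=1$ is at most $\eta$ with conditional probability at least
$2\eta\varphi(17)$, where $\varphi$ is the standard Gaussian density. The
left side is at least $\sigma_{\min}(Q+\Xi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $m=\lfloor d/2\rfloor$, $\alpha=10^{-6}$, and
\[
 \gamma=\frac{m^8}{\sqrt T},\qquad \Gamma=m^4\gamma,\qquad \beta=m^{-3},
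 \qquad t_0=\Bigl\lceil\frac T{m^{17}}\Bigr\rceil,\qquad
 \varepsilon_t=\frac{c_0m}{\sqrt{t\log m}},
\]
where $c_0=\alpha/200$. All $o(1)$ terms tend to zero as $d\to\infty$,
uniformly in $T\ge d^{100}$ and in the algorithm. Suppose that an algorithm
violates the theorem with $c=c_0/6$. Then, in every game with payoffs in
$\{-1,1\}$, with probability at least $2/3$,
\begin{equation}\label{eq:assume}
 \Gap(x_t,y_t)\le\varepsilon_t/2\qquad\text{for all }t_0\le t\le T .
\end{equation}

\paragraph{Step 1: the hard games.}
Let $M\in\R^{m\times(m+1)}$ have independent standard Gaussian entries, with
columns indexed by $0,\ldots,m$. Let $M_+$ be $M$ without column $0$. Label
each player's actions by $\{1,\ldots,m\}\times\{-1,1\}$, repeating one label
if $d$ is odd, and set
\[
 A_{(i,\sigma),(j,\tau)}
 =\gamma\sigma(\beta M_{i0}+\tau M_{ij})+\Gamma\mathbf1\{i=j\}.
\]
Associate the vector $\hat u=\sigma e_i\in\R^m$ with a row action and
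$\hat v=\beta e_0+\tau e_j\in\R^{m+1}$ with a column action. For strategies
$x,y$, let $u,v$ be the means of these vectors, and let $\bar x,\bar y$ be
the laws of $i,j$. Then
\begin{equation}\label{eq:gapformula}
 \Gap(x,y)=\max_{j\ge1}\{\gamma|(M^\top u)_j|+\Gamma\bar x_j\}
 +\gamma\beta(M^\top u)_0+\max_i\{\gamma|(Mv)_i|-\Gamma\bar y_i\}.
\end{equation}

Call $M$ \emph{good} if $\max_{i,j}|M_{ij}|\le m$ and $M$ has a nonzero null
vector $g$ with $\|g\|_\infty\le m|g_0|$. The null direction is uniformly
distributed, so $M$ is good with probability $1-o(1)$. For good $M$, we have
$|A_{ij}|\le2\Gamma\le1/(6d^2)$, so $A$ defines a game with payoffs in
$\{-1,1\}$. Moreover, $|(M^\top u)_0|\le m$, and $\langle M^\top u,g\rangle=0$
gives $|(M^\top u)_0|\le m\|M_+^\top u\|_1$. Replacing the maxima in
\eqref{eq:gapformula} by averages, or instead dropping the absolute value
terms, yields
\begin{equation}\label{eq:gaplower}
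 \Gap(x,y)\ge\frac\gamma{2m}\bigl(\|M_+^\top u\|_1+\|Mv\|_1\bigr),\qquad
 \Gap(x,y)\ge\Gamma\bigl(\max_i\bar x_i-\min_j\bar y_j\bigr)-\gamma .
\end{equation}
For $t\ge t_0$ we have $\varepsilon_t\le\Gamma m^{-5/2}$. A gap of at most
$\varepsilon_t$ thus forces $\max_i\bar x_i-\min_j\bar y_j\le m^{-2}$. Then
every $\bar x_i$ is at most $1/m+m^{-2}$ and every $\bar y_j$ is at least
$1/m-m^{-2}$, so
\begin{equation}\label{eq:flat}
 \max_i\bar x_i\le2/m,\qquad\max_j\bar y_j\le2/m .
\end{equation}

\paragraph{Step 2: a Gaussian experiment.}
Fix a good $M$. With $\bar a=2\Gamma$, we have
$T\bar a^3d^4\log d=\cO(d^{40}\log d/\sqrt T)=o(1)$. By \eqref{eq:assume} and
Lemma~\ref{lem:decouple}, under separable feedback all $x_t$ with
$t_0\le t\le T$ are $\varepsilon_t/2$-safe with probability at least
$2/3-o(1)$. The same holds for the $y_t$. Both events hold with probability
at least $1/3-o(1)$.

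Now let the algorithm receive $R_t=\operatorname{sign}Z_t$, where
\[
 Z_t=\sqrt{\pi/2}\,\widetilde A_t+\xi_t,
\]
the $\xi_t$ are independent standard Gaussians, and $\widetilde A_t$ is given
by \eqref{eq:sep}. This experiment is defined for every $M$. For good $M$,
the conditional mean of $R_t$ is $\widetilde A_t+\cO(\Gamma^3)$. The actions
and payoffs are therefore within total variation distance
$\cO(T\Gamma^3)=o(1)$ of those under separable feedback. From now on we work
in this experiment, with $M$ random. The event
\[
 \mathcal S=\{M\text{ is good, and }\Gap(x_t,y_t)\le\varepsilon_t
 \text{ for all }t_0\le t\le T\}
\]
has probability at least $1/3-o(1)$.

Let $\cF_t$ be generated by $\omega$ and $(I_s,J_s,Z_s)_{s\le t}$. Identify
matrices with vectors in $\R^m\otimes\R^{m+1}$. Then $\widetilde A_t$ equals
$\langle\phi_t,M\rangle$ plus a term determined by $(x_t,y_t,I_t,J_t)$, where
\[
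 \phi_t=\gamma\bigl[\hat u_t\otimes v_t+u_t\otimes(\hat v_t-v_t)\bigr],
 \qquad\|\phi_t\|\le4\gamma .
\]
Given $\cF_{t-1}$, the actions $(I_t,J_t)$ are independent of $M$. By Bayes'
rule, the law of $M$ given $\cF_t$ is Gaussian with inverse covariance
$P_t=I+\frac\pi2\sum_{s\le t}\phi_s\phi_s^\top$.

\paragraph{Step 3: most directions remain almost unobserved.}
Define
\[
 U_t=\frac{\pi\gamma^2}m\sum_{s=t_0}^tu_su_s^\top,\qquad
 V_t=\frac{\pi\gamma^2}m\sum_{s=t_0}^tv_sv_s^\top,\qquad
 \Lambda_t=\log\det(I+U_t)+\log\det(I+V_t),
\]
with empty sums equal to zero. Call time $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
 P_t\preceq(1+\alpha)I+U_t\otimes I+I\otimes V_t
 \qquad\text{and}\qquad\Lambda_t\le\alpha^2m .
\end{equation}
Time $0$ is regular. At a regular time, each of $U_t$ and $V_t$ has at most
$\alpha^2m/\log(1+\alpha)\le2\alpha m$ eigenvalues above $\alpha$. We claim
that on $\mathcal S$, outside an event of probability $o(1)$, all times
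$t\le T$ are regular.

We start with the first condition. The rounds before $t_0$ add at most
$8\pi\gamma^2(t_0-1)I\preceq(8\pi/m)I$ to $P_t$. For later rounds,
independence of the two actions removes the cross terms and gives
\[
 \E[\phi_s\phi_s^\top\mid\cF_{s-1}]\preceq\gamma^2\Bigl[
 (\max_i\bar x_{s,i})\,I\otimes v_sv_s^\top
 +(\max_j\bar y_{s,j})\,u_su_s^\top\otimes I\Bigr].
\]
The martingale
$\sum_{s=t_0}^t(\phi_s\phi_s^\top-\E[\phi_s\phi_s^\top\mid\cF_{s-1}])$ has
expected squared Frobenius norm at most $256T\gamma^4=o(1)$. By Doob's
inequality, its norm stays below $\alpha/4$ with probability $1-o(1)$.
Together with \eqref{eq:flat}, this proves the first condition for all
$t\le T$.

For the second condition we need a small-ball bound. Let $\zeta\in\R^m$ be
Gaussian with any mean and with covariance at least $\sigma^2C/2$, where
$0\preceq C\preceq I$ and $\tr C\ge m/2$. Then
\begin{equation}\label{eq:ball}
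 \PP(\|\zeta\|_1<m\sigma/8)\le e^{-m/50}.
\end{equation}
Indeed, by Anderson's inequality the probability is at most
$\PP(\|C^{1/2}\xi\|_1<\sqrt2m/8)$ for a standard Gaussian vector $\xi$. The
function $\|C^{1/2}\xi\|_1$ is $\sqrt m$-Lipschitz and has mean
$\sqrt{2/\pi}\sum_i\sqrt{C_{ii}}\ge0.39m$. Gaussian concentration gives
\eqref{eq:ball}.

Let $t\ge t_0$, and put $\sigma_t=\|v_t\|_{(I+V_{t-1})^{-1}}$ and
$\sigma_t'=\|u_t\|_{(I+U_{t-1})^{-1}}$. The determinant lemma gives
\begin{equation}\label{eq:increment}
 \Lambda_t-\Lambda_{t-1}
 \le\frac{\pi\gamma^2}m(\sigma_t^2+\sigma_t'^2)\le\gamma^2 .
\end{equation}
Suppose that $t-1$ is regular, and let $\Pi$ project onto the eigenvectors of
$U_{t-1}$ with eigenvalue at most $\alpha$. The upper bound on $P_{t-1}$ in
\eqref{eq:regular} commutes with $\Pi\otimes I$. Inverting it gives
$P_{t-1}^{-1}\succeq\frac12\Pi\otimes(I+V_{t-1})^{-1}$. So, given
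$\cF_{t-1}$, the vector $Mv_t$ has covariance at least $\sigma_t^2\Pi/2$, and
\eqref{eq:ball} applies with $\sigma=\sigma_t$. In the same way it applies to
$M_+^\top u_t$ with $\sigma=\sigma_t'$; deleting coordinate $0$ lowers the
trace of the projection by at most one.

Call round $t$ \emph{exceptional} if $t-1$ is regular and one of these two
small-ball events occurs. By \eqref{eq:increment}, the total increase of
$\Lambda$ in exceptional rounds has expectation at most
$2T\gamma^2e^{-m/50}=2m^{16}e^{-m/50}=o(1)$. It is therefore at most $1$ with
probability $1-o(1)$.

On $\mathcal S$, if $t-1$ is regular and $t$ is not exceptional, then
\eqref{eq:gaplower} gives $\sigma_t+\sigma_t'\le16\varepsilon_t/\gamma$. All
such rounds together increase $\Lambda$ by at most
\[
 \frac{256\pi}m\sum_{t=t_0}^T\varepsilon_t^2
 \le256\pi\cdot18\,c_0^2m\le\frac{\alpha^2m}2 ,
\]
where we used $\sum_{t=t_0}^T1/t\le18\log m$. Induction on $t$ now proves the
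claim.

\paragraph{Step 4: an independent Gaussian block.}
Whether $t$ is regular is known before $Z_t$ is observed. Stop the experiment
at the first irregular time, without observing $Z_t$, or after round $T$ if
there is no such time. Let $\cF$ be the information at stopping, and let
$t_*$ be the last completed round, with $t_*=0$ if there is none. Then $t_*$
is regular, and $M$ given $\cF$ is Gaussian with inverse covariance
$P_{t_*}$.

Let $\bar v=v_t/\|v_t\|$ for the last round $t$ that was begun, and put
$\eta=m^{-3}$. By Step~3, with probability at least $1/4$ the event
$\mathcal S$ holds and $t_*=T$. Since $\|v_T\|\ge\beta$, on this event
\eqref{eq:gaplower} gives
\begin{equation}\label{eq:null}
 \|M\bar v\|\le\frac{2m\varepsilon_T}{\gamma\beta}\le\eta .
\end{equation}

Put $k=\lceil(1-2\alpha)m\rceil$. Choose $\cF$-measurable subspaces
$\mathcal U\subseteq\R^m$ and $\mathcal V\subseteq\bar v^\perp$ of dimension
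$k$, inside the spans of the eigenvectors of $U_{t_*}$ and $V_{t_*}$ with
eigenvalue at most $\alpha$. By \eqref{eq:regular}, $P_{t_*}^{-1}$ dominates
$\varsigma^2$ times the projection onto $\mathcal U\otimes\mathcal V$, where
$\varsigma^2=1/(1+3\alpha)$. After enlarging the probability space, we can
therefore write
\[
 M=M'+\varsigma\,\Xi .
\]
Here, given $\cF$, the matrix $\Xi$ is standard Gaussian on
$\mathcal U\otimes\mathcal V$ and is independent of $M'$. It follows that
$M'\bar v=M\bar v$ and
\[
 \E\|M'\|_F^2=m(m+1)-\varsigma^2k^2\le8\alpha m^2 .
\]
By \eqref{eq:null} and Markov's inequality, the event
\[
 \mathcal E=\{\|M'\bar v\|\le\eta,\ \|M'\|_F^2\le64\alpha m^2\}
\]
has probability at least $1/8$. It is determined by $\cF$ and $M'$.

\paragraph{Step 5: a second null vector.}
Condition on $\cF$ and $M'$, and assume $\mathcal E$. Write the restriction
of $M$ to $\bar v^\perp$ in orthonormal bases whose last $k$ vectors span
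$\mathcal U$ and $\mathcal V$:
\[
 \begin{pmatrix}M'_{11}&M'_{12}\\M'_{21}&M'_{22}+\varsigma\Xi\end{pmatrix}.
\]
The block $M'_{11}$ is almost surely invertible, because it is also a block
of $M$, which has a density given $\cF$. Its Schur complement is
$\varsigma(Q+\Xi)$, where
$\varsigma Q=M'_{22}-M'_{21}(M'_{11})^{-1}M'_{12}$.

Let $r=2\lfloor m/4\rfloor\in[m/3,m/2]$. The second term of $\varsigma Q$ has
rank at most $m-k\le2\alpha m$. So the number of singular values of $Q$ above
$\sqrt{r/512}$ is at most
\[
 2\alpha m+\frac{512\cdot64\alpha m^2}{\varsigma^2r}\le\frac m4\le k-r .
\]
By Lemma~\ref{lem:small}, with conditional probability at least $c_1\eta$
there is a unit vector $b$ with $\|(Q+\Xi)b\|\le\eta$. Normalizing
$(-(M'_{11})^{-1}M'_{12}b,\,b)$ then gives a unit vector $v'\perp\bar v$ with
$\|Mv'\|\le\eta$. In that case $M$ has norm at most $\sqrt2\eta$ on the plane
spanned by $\bar v$ and $v'$. By the Courant--Fischer theorem, the smallest
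of its $m$ singular values is at most $\sqrt2\eta$. We have shown that
\begin{equation}\label{eq:contradiction}
 \PP\bigl(\sigma_m(M)\le\sqrt2\eta\bigr)\ge c_1\eta/8 .
\end{equation}

On the other hand, suppose that $\|M^\top u\|\le\sqrt2\eta$ for a unit vector
$u$. Some coordinate of $u$ has magnitude at least $m^{-1/2}$, so the
corresponding row of $M$ is within $\sqrt{2m}\,\eta$ of the span of the other
rows. For each fixed row, the squared distance to that span has the $\chi^2$
law with two degrees of freedom. It is at most $2m\eta^2$ with probability at
most $m\eta^2$. The left side of \eqref{eq:contradiction} is therefore at
most $m^2\eta^2=\eta/m$. This is a contradiction for large $d$. \qed

\section{The reported \texorpdfstring{$t^{-1/4}$}{t\^{}(-1/4)} barrier}
\label{app:barrier}

\citet[Theorem~5.1]{fiegel25} state a lower bound of order $t^{-1/(2+p)}$ on
the $L^p$ norm of the gap, for $0<p\le2$. Later work quotes it as a
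$t^{-1/4}$ barrier for high-probability guarantees with hidden actions
\citep{fiegel26,hait}. Theorem~\ref{thm:upper} shows that there is no such
barrier in the model of Section~\ref{sec:prelim}. We explain here why their
argument does not cover this model.

Their games have Bernoulli losses with means
\[
 \begin{pmatrix}2/3-\epsilon&1/3+\epsilon\\1/3&2/3\end{pmatrix},
 \qquad|\epsilon|\le1/12 ,
\]
and the row player must learn the sign of $\epsilon$. Against the column
strategy $(1/2+s,1/2-s)$, its expected losses are $1/2+s/3-2s\epsilon$ and
$1/2-s/3$. The argument in their Section~5 compares $\epsilon$ with
$-\epsilon$ at the same value of $s$. This gives information of order
$s^2\epsilon^2$ per round, and suggests that $\epsilon^{-4}$ rounds are needed
when $|s|=\cO(|\epsilon|)$.

However, $s$ depends on the column player's private observations, so it need
not be the same in the two games. Against a uniform row strategy, the two
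columns have means $1/2-\epsilon/2$ and $1/2+\epsilon/2$. Playing uniformly,
the column player learns the sign of $\epsilon$ with any fixed confidence in
$\cO(\epsilon^{-2})$ rounds. It can then play $s=\pm|\epsilon|$ with that
sign. The two row losses now differ by $s(2/3-2\epsilon)$, so the row player
learns the sign in another $\cO(\epsilon^{-2})$ rounds. The gap is
$\cO(|\epsilon|)$ throughout.

\citet{fiegel25} themselves remark that the feedback does not prevent players
from passing bits through their policies. Theorem~\ref{thm:lower} accounts
for all information passed in this way.

\end{document}
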